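# Truthful Reporting at Full Capacity in Binary Symmetric and Gaussian Broadcast Channels

Claude

*Autonomous unpublished manuscript*

*Abstract* — We consider $K$ selfish users who report their noise levels to the manager of a binary symmetric or scalar Gaussian broadcast channel. There are no payments, reports are not verified, and a user's utility is the information it receives about its own message. We give an allocation rule that always operates on the Pareto surface of the capacity region and that no user or coalition can manipulate. Every user obtains at least its time-sharing rate and at least half of its proportionally fair rate. We then prove converses that hold for arbitrary codes. For two users, no other rate allocation is truthful, Pareto optimal and at least as good as time sharing. For two Gaussian users, no truthful Pareto optimal mechanism improves the factor one half. On a degraded family of parallel erasure channels, the three requirements are incompatible.

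## I. Introduction

A broadcast transmitter needs its receivers' channel parameters, and it usually learns them from the receivers. Su and van der Schaar [1] showed that under proportional fairness, the worse user of a binary symmetric broadcast channel gains by bragging, and gains more when it knows its competitor's report. Misreporting has since been studied for opportunistic and fair schedulers [2][3], and it has been countered with payments in OFDMA networks [4]. Without payments, the general results are limited. For divisible goods, the truthful mechanism of [5] guarantees each user a fraction $1/e$ of its proportionally fair utility, but it discards resources. In general cake cutting, no deterministic truthful mechanism guarantees equal shares [6].

In this paper we ask whether the capacity region of a broadcast channel remains usable when its receivers can lie. We require truthfulness, Pareto optimality, and rates no lower than those of equal time sharing. Any two of these are easy to obtain, by time sharing, by serving one fixed user, or by proportional fairness. We show that all three can be obtained for any number of users of a binary symmetric or scalar Gaussian broadcast channel (Theorem 1), with rates close to the proportionally fair ones (Theorem 2). For two users the solution is unique, whatever codes are allowed (Theorem 3). Degradedness alone is not enough for a solution to exist (Theorem 4). Throughout, utility is the mutual information between a user's message and its channel output.

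The division that we use is the *ripple division* of Barman and Rathi [7], who introduced it to compute envy-free, Pareto optimal cake divisions under monotone likelihood ratios. For two Gaussian users it is an endpoint of the interval of fair power splits in [8]. Our contributions are its incentive properties on the broadcast channel, its comparison with proportional fairness, and the converses.

## II. The Multi-User Interaction for Binary Symmetric and Gaussian Broadcast Channels

There are $K\ge2$ users and a resource manager. User $i$ privately knows its *noise level* $\theta_i$. Logarithms are natural, $h$ is the binary entropy function, and $x*\theta=x(1-\theta)+(1-x)\theta$. We treat two families together:

- In the *binary* family, $\theta\in(0,1/2)$ is a crossover probability. We set $L=1/2$ and $F_\theta(x)=h(x*\theta)$.
- In the *Gaussian* family, $\theta\in(0,\infty)$ is a noise variance and the expected input power per symbol is at most $P$. We set $L=P$ and $F_\theta(x)=\frac12\log 2\pi e(x+\theta)$.

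For $[a,b]\subseteq[0,L]$, let $v_\theta[a,b]=F_\theta(b)-F_\theta(a)$, and let $f_\theta=F_\theta'$. The single-user capacity is $C_\theta=v_\theta[0,L]$.

A *division* is a sequence $0=x_0\le\dots\le x_K=L$, with *layers* $A_k=[x_{k-1},x_k]$. For $\theta_1\le\dots\le\theta_K$, the capacity region consists of the rate vectors dominated by
$$R_k=v_{\theta_k}(A_k),\qquad k=1,\dots,K, \tag{1}$$
for some division [9, Ch. 5]. Viewing $f_\theta$ as a marginal value of layers follows [10].

If a division $y$ gives every user at least the rate that $x$ gives, then induction from the left yields $y\ge x$, and induction from the right yields $y\le x$. Hence (1) is a bijection between divisions and the Pareto surface.

User $i$ announces a level $r_i$. A *mechanism* assigns to each report vector $\boldsymbol r$ a sequence of block codes without feedback, indexed by the length $n$. The messages $M_i$ are independent and uniform, and their rates converge to $R_i(\boldsymbol r)$. A receiver of level $r_i$ must decode $M_i$ with vanishing error probability. The encoder may be randomized, and it may share with all receivers a random variable $S$ independent of the messages.

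Let $X$ be the input block and $Y_\theta$ the output block at level $\theta$. The *utility* of user $i$ with true level $\theta$ is
$$u_i(\boldsymbol r;\theta)=\limsup_{n\to\infty}\tfrac1n I(M_i;Y_\theta\mid S). \tag{2}$$
A user who brags ($r_i<\theta$) may fail to decode a block, but it can still attain the rate (2) with an outer code across blocks. For the worse of two users, Lemma 6 shows that this is the utility used in [1].

A user who is honest or understates its channel ($r_i\ge\theta$) obtains exactly $R_i(\boldsymbol r)$, since its message contains no more. Here we depart from [1], which sets operational issues aside and evaluates a layer at the true channel in this case too. The cap acts as a partial verification in the sense of [11], and Theorem 1 relies on it.

We call a mechanism

- *efficient* if $(R_i(\boldsymbol r))_i$ is Pareto optimal in the capacity region for $\boldsymbol r$, for every $\boldsymbol r$;
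- *fair* if $R_i(\boldsymbol r)\ge C_{r_i}/K$ for all $i$ and $\boldsymbol r$;
- *truthful* if $u_i(\boldsymbol r;\theta_i)\le R_i(\theta_i,\boldsymbol r_{-i})$ for all $i$, $\theta_i$ and $\boldsymbol r$;
- *group truthful* if, whenever $u_i(\boldsymbol r;\theta_i)\ge R_i(\boldsymbol\theta)$ for every $i$ with $r_i\ne\theta_i$, we have $u_i(\boldsymbol r;\theta_i)\le R_i(\boldsymbol\theta)$ for every $i$.

The last property says that a joint lie which hurts none of the liars helps nobody. It implies truthfulness.

We need one fact about layers and one about codes. For intervals, write $[a,b]\preceq[c,d]$ if $a\le c$ and $b\le d$.

*Lemma 1:* (a) If $\theta<\theta'$, then $0<f_{\theta'}<f_\theta$ on $[0,L)$, and $f_{\theta'}/f_\theta$ is strictly increasing there.

(b) Let $\theta\le\theta'$ and $A\preceq B$. If $v_\theta(B)\ge v_\theta(A)$, then $v_{\theta'}(B)\ge v_{\theta'}(A)$. The same holds with both inequalities strict. Consequently, $v_{\theta'}(A)\ge v_{\theta'}(B)$ implies $v_\theta(A)\ge v_\theta(B)$.

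*Proof:* In the Gaussian case $f_\theta(x)=1/(2(x+\theta))$, and (a) is clear. In the binary case
$$f_\theta(x)=2s\operatorname{artanh}(st),\qquad s=1-2\theta,\quad t=1-2x,$$
which increases with $s$. The function
$$g(u)=\log\operatorname{artanh}(e^u)=\log\sum_{j\ge0}\frac{e^{(2j+1)u}}{2j+1}$$
is strictly convex for $u<0$. For $s'<s$, the difference $g(\log s't)-g(\log st)$ therefore strictly decreases in $t$. This proves (a).

For (b), let $c$ be the left endpoint of $B$, and let $\lambda>0$ be the value of $f_{\theta'}/f_\theta$ at $c$ (its limit if $c=L$). The set $A\setminus B$ lies to the left of $c$, and $B\setminus A$ lies to its right. Hence
$$v_{\theta'}(B)-v_{\theta'}(A)\ge\lambda\,\big(v_\theta(B)-v_\theta(A)\big).\qquad∎$$

In the Gaussian case, $H$ of an output denotes differential entropy. For any $(U,X)$ independent of the noise, $\frac1nH(Y_\theta|U)$ lies in $[F_\theta(0),F_\theta(L)]$. The conditional vector forms of Mrs. Gerber's lemma [12] and of the entropy power inequality [9, Ch. 2] state that
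$$F_\theta^{-1}\big(\tfrac1nH(Y_\theta\mid U)\big)\ \text{ is nondecreasing in }\theta. \tag{3}$$

When the users are indexed so that $r_1\le\dots\le r_K$, define
$$E_k(\theta)=\tfrac1nH(Y_\theta\mid M_{k+1},\dots,M_K,S),\qquad 0\le k\le K.$$
Since the messages are independent,
$$\tfrac1nI(M_k;Y_\theta\mid S)\le E_k(\theta)-E_{k-1}(\theta), \tag{4}$$
with equality for $k=K$.

The *superposition code* for a strictly increasing division $x$ sends $X=V_1(M_1)+\dots+V_K(M_K)$, with addition modulo 2 in the binary case. Here $S$ consists of $K$ independent codebooks. The entries of the $k$th are i.i.d. Bernoulli$(\gamma_k)$ with $x_{k-1}*\gamma_k=x_k$, or i.i.d. $\mathcal N(0,x_k-x_{k-1})$. User $k$ decodes $M_K,\dots,M_k$ successively. If the message rates approach $v_{r_k}(A_k)$ slowly enough from below, the error probabilities vanish [9].

*Lemma 2:* Let $r_1\le\dots\le r_K$. Every code sequence that achieves the rates $v_{r_k}(A_k)$ of a division $x$ satisfies
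$$\liminf_n E_k(\theta)\ge F_\theta(x_k)\quad\text{for all }\theta\ge r_k. \tag{5}$$
The superposition code also satisfies, for every $\theta$,
$$u_k(\boldsymbol r;\theta)\le v_{\max(\theta,r_k)}(A_k). \tag{6}$$

*Proof:* We have $E_0(\theta)\ge F_\theta(0)$ for every $\theta$. Suppose (5) holds for $k-1$. Fano's inequality and (4) give
$$\liminf_n E_k(r_k)\ge F_{r_k}(x_{k-1})+v_{r_k}(A_k)=F_{r_k}(x_k),$$
and (3) extends this to $\theta\ge r_k$.

For the superposition code, subtract the known codewords $V_{k+1},\dots,V_K$ from $Y_\theta$ and drop the conditioning. This gives $E_k(\theta)\le F_\theta(x_k)$. With (4) and (5), it proves (6) for $\theta\ge r_k$. For $\theta<r_k$ the utility is the message rate. ∎

## III. Best Response Under the Ripple Rule

The *ripple rule* sorts the reports as $r_1\le\dots\le r_K$, breaking ties by user index. It selects the division satisfying
$$v_{r_k}(A_k)=v_{r_k}(A_{k+1}),\qquad k=1,\dots,K-1, \tag{7}$$
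and uses its superposition code. Thus each user, as reported, is indifferent between its own layer and that of the next weaker user.

We first give a comparison principle for such equations.

*Lemma 3:* Let $t_1\le\dots\le t_{m-1}$ be noise levels. Let $x_0\le\dots\le x_m$ and $y_0\le\dots\le y_m$ lie in $[0,L]$, with $x_0\le y_0$ and $x_m\le y_m$. Put $A_k=[x_{k-1},x_k]$ and $B_k=[y_{k-1},y_k]$. If
$$v_{t_k}(A_k)\le v_{t_k}(A_{k+1})\quad\text{and}\quad v_{t_k}(B_k)\ge v_{t_k}(B_{k+1})\qquad(1\le k<m),$$
then $x_k\le y_k$ for all $k$.

*Proof:* Suppose not. At the first $k$ with $x_k>y_k$, we have $k<m$ and $v_{t_k}(A_k)>v_{t_k}(B_k)$. The hypotheses give $v_{t_k}(A_{k+1})>v_{t_k}(B_{k+1})$. Since $x_k>y_k$, this forces $x_{k+1}>y_{k+1}$, so $k+1<m$. Lemma 1(b) then gives $v_{t_{k+1}}(A_{k+1})>v_{t_{k+1}}(B_{k+1})$. The argument repeats at $k+1$ without end, which is impossible. ∎

The existence and envy-freeness in the next lemma are due to [7]. We include a short proof.

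*Lemma 4:* Exactly one division satisfies (7), and its layers have positive length. Moreover,
$$v_\theta(A_k)\le v_\theta(A_{k+1})\ \text{ if }\theta\ge r_k,\qquad v_\theta(A_k)\ge v_\theta(A_{k+1})\ \text{ if }\theta\le r_k, \tag{8}$$
and
$$v_{r_k}(A_k)=\max_j v_{r_k}(A_j)\ge C_{r_k}/K. \tag{9}$$

*Proof:* Fix $x_0=0$ and $x_K=L$. The map with components
$$x_k\mapsto F_{r_k}^{-1}\big(\tfrac12F_{r_k}(x_{k-1})+\tfrac12F_{r_k}(x_{k+1})\big)$$
is continuous from $[0,L]^{K-1}$ to itself, so it has a fixed point. At a fixed point all differences $x_k-x_{k-1}$ have the same sign. They sum to $L$, so they are positive, and (7) holds.

Uniqueness follows from Lemma 3. Lemma 1(b) and (7) give (8). By (8), $v_{r_k}(A_j)$ is nondecreasing in $j$ up to $k$ and nonincreasing afterwards, which gives (9). ∎

*Theorem 1:* In the binary and Gaussian families with utilities (2), the ripple rule is efficient, fair and group truthful for every $K$. In particular, reporting the true noise level is a dominant strategy.

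*Proof:* Efficiency follows from (1), and fairness from (9).

Let $\theta_1\le\dots\le\theta_K$ be the sorted true levels, with ripple division $x$ and layers $A_j$. Let $t_1\le\dots\le t_K$ be the sorted reports, with ripple division $y$ and layers $B_j$. Denote by $\sigma_l$ the true level of the user who receives $B_l$.

Define $\Phi(\theta)=\max_jv_\theta(A_j)$, which strictly decreases in $\theta$ by Lemma 1(a). By (9), a user of level $\theta$ obtains $\Phi(\theta)$ when everybody is honest. Suppose that no liar loses. By (6),
$$v_{\max(\sigma_l,t_l)}(B_l)\ge\Phi(\sigma_l)\quad\text{whenever }\sigma_l\ne t_l. \tag{10}$$
We will show that $y=x$. The argument is in the spirit of the one for minimum equilibrium prices in [13]. We begin with two consequences of (10).

Suppose $t_j>\theta_j$. At least $j$ users have true level at most $\theta_j$, so one of them receives a layer $B_l$ with $l\ge j$. For that user, $\sigma_l\le\theta_j<t_j\le t_l$. By (9), Lemma 1(a) and (10),
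$$v_{t_j}(B_j)\ge v_{t_j}(B_l)\ge v_{t_l}(B_l)\ge\Phi(\sigma_l)\ge\Phi(\theta_j). \tag{11}$$

Suppose instead $t_j<\theta_j$. At least $K-j+1$ users have true level at least $\theta_j$, so one of them receives a layer $B_l$ with $l\le j$. Its level $\sigma\ge\theta_j$ exceeds $t_l,\dots,t_j$. By (8) and (10),
$$v_\sigma(B_j)\ge v_\sigma(B_l)\ge\Phi(\sigma)\ge v_\sigma(A_j). \tag{12}$$

First, we show that $y\le x$. Otherwise, the first index at which this fails satisfies
$$y_j>x_j\quad\text{and}\quad v_{t_j}(B_j)>v_{t_j}(A_j). \tag{13}$$
Any index satisfying (13) is less than $K$. We claim that it satisfies $v_{t_j}(B_j)>v_{t_j}(A_{j+1})$.

- If $t_j\le\theta_j$, the claim follows from (13) and (8).
- If $t_j>\theta_j$, it follows from (11), because $\Phi(\theta_j)>\Phi(t_j)\ge v_{t_j}(A_{j+1})$.

By (7), we obtain $v_{t_j}(B_{j+1})>v_{t_j}(A_{j+1})$. Since $y_j>x_j$, this forces $y_{j+1}>x_{j+1}$. Lemma 1(b) now gives (13) at $j+1$. Iterating leads to $y_K>x_K$, a contradiction. Hence $B_j\preceq A_j$ for all $j$.

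Second, we show that $y\ge x$. Otherwise, the last index at which this fails satisfies
$$y_j<x_j\quad\text{and}\quad v_{\theta_j}(B_{j+1})\ge v_{\theta_j}(A_{j+1}). \tag{14}$$
We claim that (14) implies $v_{\theta_j}(B_j)\ge v_{\theta_j}(A_j)$.

- If $t_j=\theta_j$, the claim follows from (7) for both divisions.
- If $t_j>\theta_j$, then (11) gives $v_{\theta_j}(B_j)\ge v_{t_j}(B_j)\ge\Phi(\theta_j)\ge v_{\theta_j}(A_j)$.
- If $t_j<\theta_j$, it follows from (12) and Lemma 1(b), since $B_j\preceq A_j$ and $\theta_j\le\sigma$.

Since $y_j<x_j$, the claim forces $y_{j-1}<x_{j-1}$, so $j\ge2$. Lemma 1(b) also gives $v_{\theta_{j-1}}(B_j)\ge v_{\theta_{j-1}}(A_j)$. Thus (14) holds at $j-1$. This descent cannot continue forever, so we again have a contradiction.

Therefore $y=x$. By (6), the user who receives $B_l=A_l$ has utility at most $v_{\sigma_l}(A_l)\le\Phi(\sigma_l)$, and nobody gains. ∎

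For intuition, take two users and think of $x_1$ as the size of the clouds in the superposition code. Under proportional fairness, the worse receiver brags because doing so shrinks the clouds [1]. Under (7), its report does not affect the clouds as long as it remains the worse receiver. The better receiver does control the clouds, but bragging shrinks them, which is against its interest. It can enlarge them by understating, but its message then has rate $C_{r_1}/2<C_{\theta_1}/2$.

Theorem 1 also removes the value of side information. The utility-based information $I_U(Y;Z)$ of [1] is a user's gain from observing a variable $Z$ correlated with a competitor's report $Y$. Under the ripple rule, the same report is optimal for every value of $Y$. Hence $I_U(Y;Z)=0$ for every joint distribution.

## IV. Impact of Truthfulness on Proportional Fairness

In this section, we compare the ripple rates $R_k$ with the proportionally fair rates $R_k^*$, which maximize the product of the rates. The latter are characterized by the condition $\sum_kR_k'/R_k^*\le K$ for every achievable $R'$ [14]. We show that the ripple rates meet this condition up to an additive term that does not grow with $K$.

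*Theorem 2:* In the binary and Gaussian families, let $\theta_1\le\dots\le\theta_K$.

(a) $R_k\ge R_k^*/2$ for every $k$, and $R_K\ge R_K^*$.

(b) Every $R'$ in the capacity region satisfies
$$\sum_{k=1}^K\frac{R_k'}{R_k}\le K+\frac\Lambda4. \tag{15}$$
Here $\Lambda=\log(1+P/\theta_1)$ in the Gaussian case, and $\Lambda=\log\big(\operatorname{artanh}(s)/s\big)$ with $s=1-2\theta_1$ in the binary case. Consequently, the geometric mean of the $R_k^*$ is at most $1+\Lambda/(4K)$ times that of the $R_k$.

*Proof:* Write $f_k$ and $v_k$ for $f_{\theta_k}$ and $v_{\theta_k}$. Let $x$ be the ripple division, and let $y$ be the proportionally fair division, with layers $B_k$. All $R^*_k$ are positive, so differentiating the product in $y_k$ gives
$$f_k(y_k)/R_k^*=f_{k+1}(y_k)/R_{k+1}^*.$$
By Lemma 1(a), $f_k/R_k^*$ is at least $f_{k+1}/R_{k+1}^*$ on $B_k$, and at most $f_{k+1}/R_{k+1}^*$ on $B_{k+1}$. Integrating gives
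$$v_k(B_k)\ge v_k(B_{k+1}),\qquad v_{k+1}(B_k)\le v_{k+1}(B_{k+1}), \tag{16}$$
and both inequalities are strict if $\theta_k<\theta_{k+1}$.

Apply Lemma 3 to $x$ and $y$ with $t_k=\theta_k$. Apply it again to $(y_0,\dots,y_{K-1})$ and $(x_1,\dots,x_K)$ with $t_k=\theta_{k+1}$. We find that the divisions interlace:
$$x_k\le y_k\le x_{k+1},\qquad 0\le k<K. \tag{17}$$
For $k<K$, this gives $B_k\subseteq A_k\cup A_{k+1}$, and (7) yields $R_k^*\le2R_k$. It also gives $B_K\subseteq A_K$. This proves (a).

For (b), let $\mu_{jk}=f_k/v_k(A_j)$, which is a probability density on $A_j$. By (1) and (9),
$$\sum_k\frac{R_k'}{R_k}\le\int_0^L\max_k\frac{f_k}{R_k}\le\sum_j\int_{A_j}\max_k\mu_{jk}\le K+\sum_j\sum_{k<K}\int_{A_j}(\mu_{j,k+1}-\mu_{jk})^+. \tag{18}$$

Let $\Delta_{jk}$ be the increase of the monotone function $\phi=\log(f_{k+1}/f_k)$ over $A_j$. Join $\mu_{jk}$ to $\mu_{j,k+1}$ by the densities proportional to $\mu_{jk}e^{\alpha\phi}$, $0\le\alpha\le1$. The probability of any set $D$ has derivative $\operatorname{Cov}_\alpha(\mathbf 1_D,\phi)$ in $\alpha$. By the Cauchy–Schwarz inequality, this is at most $\frac12\cdot\frac{\Delta_{jk}}2$. Each integral on the right of (18) is therefore at most $\Delta_{jk}/4$.

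The sum of all $\Delta_{jk}$ is the increase of $\log(f_K/f_1)$ over $[0,L)$. With $s_k=1-2\theta_k$, it equals
$$\log\frac{1+P/\theta_1}{1+P/\theta_K}\qquad\text{or}\qquad\log\frac{\operatorname{artanh}(s_1)/s_1}{\operatorname{artanh}(s_K)/s_K}$$
in the Gaussian and binary cases respectively. Each is at most $\Lambda$, which proves (15). The last statement follows by taking $R'=R^*$ and comparing the geometric and arithmetic means. ∎

For binary channels with all crossover probabilities at least $10^{-3}$, the excess $\Lambda/4$ is below $0.32$, however many users there are.

In the example of [1], $\theta_1=0.1$ and $\theta_2=0.2$. The rate pairs in bits are approximately $(0.266,0.139)$ for time sharing, $(0.266,0.145)$ for the ripple rule, and $(0.270,0.142)$ for proportional fairness with honest users.

## V. Impact of the Choice of Code

A manager might hope to enforce other allocations by choosing a code that is useless to a bragging receiver. We show that no efficient code can punish the weakest user in this way.

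The reason is that if (3) is asymptotically constant between two noise levels, it stays constant at all higher levels. In the Gaussian case, this kind of rigidity of capacity-achieving broadcast codes was established in [15]. We give a short proof from Costa's theorem [16], which says that $\exp(\frac2nH(Y_\theta))$ is concave in $\theta$ for every input of finite power. In the binary case we reveal a small random set of outputs, a device familiar from [17].

*Lemma 5:* Let $p<q$ be noise levels and let $x\in[0,L]$. Suppose that a sequence of pairs $(U,X)$ satisfies
$$\tfrac1nH(Y_p|U)\to F_p(x)\quad\text{and}\quad\tfrac1nH(Y_q|U)\to F_q(x).$$
Then $\frac1nH(Y_\theta|U)\to F_\theta(x)$ for every $\theta>q$.

*Proof:* The lower bound follows from (3), so we prove the upper bound.

First, consider the Gaussian case. The function $N(\theta)=\exp(\frac2nH(Y_\theta|U))$ is the geometric mean, over the values of $U$, of positive concave functions. It is therefore concave, and
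$$N(\theta)\le N(q)+\frac{\theta-q}{q-p}\big(N(q)-N(p)\big)\longrightarrow2\pi e(x+\theta).$$

Second, consider the binary case. Obtain $Y_q$ from $Y_p$ by adding independent noise. Let $\pi$ be an independent uniformly random ordering of the coordinates. Let $T_j$ consist of $U$, the indices $\pi(1),\dots,\pi(j-1)$, and the bits of $Y_p$ at those indices. Define
$$\varepsilon_j=\min_{b\in\{0,1\}}\Pr\big(X_{\pi(j)}=b\mid T_j,\pi(j)\big).$$
The chain rule in the order $\pi$ gives
$$H(Y_p|U)=\sum_j\mathbb E\,F_p(\varepsilon_j),\qquad H(Y_q|U)\ge\sum_j\mathbb E\,F_q(\varepsilon_j). \tag{19}$$
For the inequality, we condition each term also on the earlier bits of $Y_p$, which makes the earlier bits of $Y_q$ irrelevant.

Let $\nu$ be any weak limit point of the average of the laws of $\varepsilon_1,\dots,\varepsilon_n$. By (19),
$$\int F_p\,d\nu=F_p(x)\quad\text{and}\quad\int F_q\,d\nu\le F_q(x).$$
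The function $F_q\circ F_p^{-1}$ is strictly convex by Lemma 1(a). Jensen's inequality therefore forces $\nu$ to be the point mass at $x$. Hence $\frac1n\sum_j\mathbb E|\varepsilon_j-x|\to0$.

Fix $\eta\in(0,1)$. We can choose $j=j(n)\le\eta n$ with $\mathbb E|\varepsilon_j-x|\to0$. Generate $Y_\theta$ from $X$ with fresh noise. Conditioning on $T_j$ instead of $U$ lowers its entropy by at most $\eta n\log2$. Its coordinates at the revealed indices contribute at most another $\eta n\log 2$. Given $T_j$, the index $\pi(j)$ is uniform over the remaining coordinates and independent of $X$. Subadditivity over those coordinates gives
$$H(Y_\theta|U)\le2\eta n\log2+(n-j+1)\,\mathbb E\,F_\theta(\varepsilon_j).$$
Divide by $n$, let $n\to\infty$, and then let $\eta\to0$. ∎

*Lemma 6:* Let $r_1\le\dots\le r_{K-1}<r_K$. Every code sequence that achieves the rates of a division $x$ satisfies
$$u_K(\boldsymbol r;\theta)=v_\theta[x_{K-1},L]\quad\text{for all }\theta>r_K.$$

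*Proof:* Put $p=r_{K-1}$ and $q=r_K$. By (5) and the bound $E_K(\theta)\le F_\theta(L)$, we have $E_K(\theta)\to F_\theta(L)$ for all $\theta\ge q$.

Since $E_K(q)-E_{K-1}(q)\to R_K$, it follows that $E_{K-1}(q)\to F_q(x_{K-1})$. Then (3) gives $\limsup E_{K-1}(p)\le F_p(x_{K-1})$, and (5) gives the matching lower bound.

Lemma 5 with $U=(M_K,S)$ yields $E_{K-1}(\theta)\to F_\theta(x_{K-1})$. The result follows from the equality in (4). ∎

*Theorem 3:* The following hold for mechanisms with arbitrary codes and utilities (2).

(a) In the binary and Gaussian families, every efficient, fair and truthful mechanism has the rates of the ripple rule whenever the $K-1$ smallest reports coincide. For $K=2$, it has those rates at all reports.

(b) In both families and for every $K\ge2$, no truthful mechanism always delivers the proportionally fair rates.

(c) In the Gaussian family with $K=2$, for every efficient truthful mechanism and every $\rho>1/2$, there are noise levels at which some user has $R_i<\rho R_i^*$.

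*Proof:* Consider an efficient truthful mechanism. Let $K-1$ users report $\theta$, and call the remaining one user $K$. When it reports $q>\theta$, let $[y(q),L]$ be its layer, and write $R_K(q)=v_q[y(q),L]$.

For $\theta<q<\theta'$, a user of level $\theta'$ must not gain by reporting $q$. By Lemma 6, this means $y(\theta')\le y(q)$. Hence $v_q[y(\theta'),L]\ge R_K(q)$. Letting $q\downarrow\theta$ gives
$$v_\theta[y(\theta'),L]\ge\limsup_{q\downarrow\theta}R_K(q). \tag{20}$$

For (a), fairness makes the right side of (20) at least $C_\theta/K$. When user $K$ reports $\theta'$, the other users therefore share a total rate of
$$v_\theta[0,y(\theta')]\le(K-1)C_\theta/K.$$
Fairness forces each of them to receive exactly $C_\theta/K$. All $K$ layers then have the same value $v_\theta$, which is (7). If all reports equal $\theta$, the rates sum to $C_\theta$, and fairness makes them equal.

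For (b), the proportionally fair rates are efficient. They are also fair, as we see by putting a single-user rate vector in the condition $\sum_kR_k'/R_k^*\le K$. At the reports $(\theta,\dots,\theta,\theta')$, however, (16) is strict for $k=K-1$, so (7) fails. By (a), the mechanism cannot be truthful.

For (c), the two rates at $(\theta,\theta)$ sum to $C_\theta$. Label the users so that $R_2(\theta,\theta)\ge C_\theta/2$. For the code used at these reports and any $q>\theta$, degradedness gives
$$I(M_2;Y_\theta|S)-I(M_2;Y_q|S)\le I(X;Y_\theta|S)-I(X;Y_q|S)\le n\big(F_q(0)-F_\theta(0)\big).$$
A user of level $q$ could report $\theta$, so truthfulness requires
$$R_2(\theta,q)\ge C_\theta/2-\big(F_q(0)-F_\theta(0)\big).$$
By (20), $R_1(\theta,\theta')\le C_\theta/2$ for every $\theta'>\theta$.

Now take $\theta'=P$. Comparing the proportionally fair division with the division $x_1=\delta P$, we have
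$$\frac{R_1^*}{C_\theta}\ge\frac{R_1^*R_2^*}{C_\theta C_P}\ge\frac{\log(1+\delta P/\theta)}{\log(1+P/\theta)}\cdot\frac{\log\big(2/(1+\delta)\big)}{\log2}.$$
Letting $\theta\to0$ and then $\delta\to0$ shows that $R_1^*/C_\theta\to1$. Thus $R_1<\rho R_1^*$ for small $\theta$. ∎

For $K\ge3$ we do not claim that the three requirements alone determine the rates at all reports. In the Gaussian family they do so under a consistency condition. Two adjacent users who share $[x_{k-1},x_{k+1}]$ face a two-user Gaussian channel with power $x_{k+1}-x_{k-1}$ and noise levels $r_k+x_{k-1}$ and $r_{k+1}+x_{k-1}$. Suppose that we have an efficient, fair and truthful mechanism for every $K$ and $P$, and that each such pair receives the rates of the two-user mechanism for its channel. Theorem 3(a) then gives (7) for every $k$.

## VI. Impact of the Channel Family

Theorem 1 used the monotone ratio in Lemma 1 as well as degradedness. We now show that degradedness alone does not suffice. In this section, information is measured in bits.

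Let the input be a pair of bits. A receiver of *type* $\tau=(\tau_1,\tau_2)$ sees bit $j$ with probability $\tau_j$ and an erasure otherwise, independently for the two bits. Its capacity is $\mathbf 1\cdot\tau$, where $\mathbf 1=(1,1)$. The definitions of Section II apply with types in place of noise levels. Consider the four types
$$\tau^1=(0.9,0.6),\quad\tau^2=(0.8,0.3),\quad\tau^3=(0.4,0.2),\quad\tau^4=(0.1,0.1). \tag{21}$$
Each is a degraded version of the preceding one. Inequalities between vectors are componentwise.

*Lemma 7:* Let users 1 and 2 report $\boldsymbol r=(a,b)$, where $a_j>b_j>0$ for $j=1,2$ and $a_2/a_1<b_2/b_1$. For every code sequence with Pareto optimal rates, there is $z\in[0,1]^2$, with $z_1=1$ or $z_2=0$, such that
$$R_1=z\cdot a,\qquad R_2=(\mathbf 1-z)\cdot b,$$
and
$$u_1(\boldsymbol r;\tau)\ge z\cdot\tau\ \text{ for }b\le\tau\le a,\qquad u_2(\boldsymbol r;\tau)\ge(\mathbf 1-z)\cdot\tau\ \text{ for }\tau\le b. \tag{22}$$

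*Proof:* Let $Q$ be the random set of unerased positions for type $\tau$. Define $G_0(\tau)$, $G_1(\tau)$ and $G_2(\tau)$ as $\frac1nH(X_Q\mid Q,U)$, with $U=(M_1,M_2,S)$, $U=(M_2,S)$ and $U=S$ respectively. Then
$$G_2-G_1=\tfrac1nI(M_2;Y_\tau|S),\qquad G_1-G_0=\tfrac1nI(M_1;Y_\tau|M_2,S).$$

Each $G_k$ vanishes at $0$. Its derivative in $\tau_j$ is the average, over the $n$ positions $i$ of bit $j$, of
$$H\big(X_i\mid X_{Q\setminus\{i\}},\,Q\setminus\{i\},\,U\big).$$
Hence $\nabla G_k$ lies in $[0,1]^2$ and is nonincreasing in $\tau$.

Pass to a subsequence on which $\nabla G_1(b)\to z$ and $G_1(b)\to z\cdot b+\delta$. Monotonicity of the gradient gives $\delta\ge0$ and $G_1(a)\le z\cdot a+\delta+o(1)$. By Fano's inequality,
$$\begin{aligned}R_1&\le G_1(a)-G_0(a)+o(1)\le z\cdot a+\delta+o(1),\\ R_2&\le G_2(b)-G_1(b)+o(1)\le(\mathbf 1-z)\cdot b-\delta+o(1).\end{aligned} \tag{23}$$

Time sharing on each bit separately achieves $(z'\cdot a,(\mathbf 1-z')\cdot b)$ for every $z'\in[0,1]^2$. Since $R_2\ge0$, we can choose such a $z'\ge z$ with $(z'-z)\cdot b=\delta$. If $\delta>0$, then $(z'-z)\cdot a>\delta$, which contradicts Pareto optimality. So $\delta=0$. Pareto optimality then gives the stated rates, and (23) is tight throughout:
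$$G_0(a)\to0,\quad G_1(a)\to z\cdot a,\quad G_1(b)\to z\cdot b,\quad G_2(b)\to\mathbf 1\cdot b.$$

If $z_1<1$ and $z_2>0$, adding a small positive multiple of $(1/b_1,-1/b_2)$ to $z$ would keep $R_2$ and raise $R_1$. Hence $z_1=1$ or $z_2=0$.

Let $b\le\tau\le a$. Between $\tau$ and $a$ we have $\nabla G_1\le z+o(1)$, so $G_1(\tau)\ge z\cdot\tau-o(1)$. Also $G_0(\tau)\le G_0(a)\to0$. Type $\tau$ decodes $M_2$, so removing $M_2$ from the conditioning in $I(M_1;Y_\tau|M_2,S)$ costs $o(n)$. This proves the first part of (22).

Let $\tau\le b$. Between $\tau$ and $b$ we have $\nabla G_1\ge z-o(1)$ and $\nabla G_2\le\mathbf 1$. Therefore $G_1(\tau)\le z\cdot\tau+o(1)$ and $G_2(\tau)\ge\mathbf 1\cdot\tau-o(1)$. This proves the second part. ∎

*Theorem 4:* For two users with types in (21) and utilities (2), no mechanism is efficient, fair and truthful.

*Proof:* Suppose that one exists. Lemma 7 applies at each of the following three report pairs.

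At $(\tau^2,\tau^3)$, fairness to user 2 requires $z\cdot\tau^3\le0.3$. Hence $z_2=0$ and $z_1\le3/4$. By (22), if user 2 has type $\tau^4$ and reports $\tau^3$, it obtains at least $0.125$.

At $(\tau^2,\tau^4)$, truthfulness therefore requires $R_2\ge0.125$. So again $z_2=0$ and $z_1\le3/4$, which gives $R_1\le0.6$.

At $(\tau^1,\tau^4)$, fairness to user 1 requires $z\cdot\tau^1\ge0.75$, so $z_1\ge5/6$. By (22), if user 1 has type $\tau^2$ and reports $\tau^1$, it obtains at least $0.8\cdot\frac56=\frac23>0.6$. This contradicts truthfulness. ∎

## VI. Conclusions

When utility is the information received about one's own message, a binary symmetric or scalar Gaussian broadcast channel can be run at capacity with selfish receivers and without payments. The ripple rule resists all coalitions and makes side information about competitors worthless. It gives each user at least its time-sharing rate and half of its proportionally fair rate. For two users, it is the only efficient, fair and truthful rate allocation over all codes. The erasure example shows that such a solution depends on the channel family. Characterizing the families that admit one, and describing all solutions for three or more users, remain open.
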